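\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}
\newcommand{\bz}{\bm{z}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bw}{\bm{w}}
\newcommand{\ff}{\bm{f}}
\newcommand{\bg}{\bm{g}}
\newcommand{\bF}{\bm{F}}
\newcommand{\bnull}{\bm{0}}
\newcommand{\bone}{\bm{1}}
\newcommand{\bphi}{\bm{\varphi}}
\newcommand{\tm}{\tau_{\max}}

\title{Exact Stability Conditions and Decay Rates for\\ Homogeneous Cooperative Systems With Unbounded Delays}
\author{Claude}
\date{Autonomous unpublished manuscript}

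\begin{document}
\maketitle

\begin{abstract}
An asymptotically stable homogeneous cooperative system is known to remain so under every continuous delay with $t-\tau(t)\to\infty$, and upper bounds on its solutions are available. This paper gives an exact condition on the delay and matching lower bounds. For a given measurable delay and a nonzero delayed term, we prove that the system is globally asymptotically stable if and only if the delay-free system is and, for every $T$, the time spent in $[t,t+1]$ using states from before $T$ tends to zero. We then study solutions with positive initial data when $t-\tau(t)$ is non-decreasing and unbounded and a static gain $\rho$ of the system lies in $(0,1)$. An explicit recursion gives their exact logarithmic decay rate. For positive degree, nothing more is assumed. For degree zero, the delay must tend to infinity and $t-\tau(t)$ must have bounded increments over unit intervals. For positive degree, and when the gain is attained at a suitable positive vector, one scalar equation gives the decay up to constant factors. In that case, proportional delays have three regimes, with a logarithmic correction at the threshold.
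\end{abstract}

\section{Introduction}

Concentrations, populations and transmit powers are nonnegative, and their models often preserve the componentwise order of states \cite{Smith}. When the components of such a model exchange information with a lag, one is led to positive systems of the form
\[
\dot\bx(t)=\ff(\bx(t))+\bg(\bx(t-\tau(t))),
\]
with $\ff$ cooperative and $\bg$ non-decreasing. Two basic questions are which delays such a system tolerates, and how much a given delay slows it down.

For homogeneous vector fields, insensitivity of stability to constant delays was proved in \cite{MV,BMV}. Feyzmahdavian, Charalambous and Johansson \cite{FCJ} showed that the system is globally asymptotically stable for all continuous delays with $t-\tau(t)\to\infty$ exactly when $\ff(\bv)+\bg(\bv)<\bnull$ for some $\bv>\bnull$. They also gave a sufficient test for a proposed function to bound the solutions from above. Later work treated stability without homogeneity \cite{DL,FBJ}, still for bounded delays or under the condition $t-\tau(t)\to\infty$. Further upper bounds for rapidly growing delays were found in \cite{CL} and, through integral inequalities, in \cite{LL}. These bounds do not determine the rate at which solutions actually decay.

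Exact rates are known for linear equations with sufficiently regular unbounded delays (see, e.g., \cite{KM,Cermak,AB}). The closest nonlinear work that we know is by Appleby \cite{Appleby}, who studied the scalar equation $\dot x=-a_0G(x)+b_0G(x(t-\tau(t)))$ with $G$ regularly varying of index greater than one. For delays such that $\tau(t)/t$ converges, he found a threshold below which the delay-free order of decay survives. Above it he determined the asymptotics of $\ln x(t)$, using an additional regularity condition when $\tau(t)/t\to1$. These results leave out the threshold itself. They allow more general scalar nonlinearities than ours, and do not require $t-\tau(t)$ to be monotone.

This paper considers the continuous-time systems of \cite{FCJ}, in any dimension, for any dilation and any degree $p\ge0$. In the results on rates, $t-\tau(t)$ is non-decreasing and unbounded, the initial data are positive, and the gain $\rho$ of Definition~\ref{def:gain} lies in $(0,1)$. Our contributions are as follows.
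\begin{itemize}
\item For $\bg\not\equiv\bnull$, we characterize global asymptotic stability for each individual measurable delay (Theorem~\ref{thm:stab}). The condition on the delay is strictly weaker than $t-\tau(t)\to\infty$, and it is necessary for every such system.
\item We show that the homogeneous norm of the state is $\rho^{(1+o(1))K(t)}$, where $K$ counts the steps of an explicit recursion (Theorem~\ref{thm:log}). For $p>0$, this requires no irreducibility of the system and no continuity or regular growth of the delay. For $p=0$, we assume that $\tau(t)\to\infty$ and that $t-\tau(t)$ has bounded increments over unit intervals.
\item When the gain is attained in the sense of Assumption~\ref{as:att}, we determine the decay up to constant factors. For $p>0$, it is given by a scalar equation that involves the system only through $\rho^p$ (Theorem~\ref{thm:mu}). For $p\ge0$ and delays that eventually grow with slope at least a constant greater than $1-\rho^p$, we give it explicitly (Theorem~\ref{thm:fast}).
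\item For $\tau(t)=\alpha t$ and $p>0$, the threshold is $\alpha=1-\rho^p$. There the decay is of order $(\ln t/t)^{1/p}$ if the gain is attained (Corollary~\ref{cor:prop}). Under an irreducibility condition at a positive eigenvector, we also find the leading constant (Theorem~\ref{thm:crit}).
\end{itemize}

Section~\ref{sec:pre} fixes the notation and introduces the gain. Section~\ref{sec:main} contains the results and their proofs. Section~\ref{sec:ex} applies them to the example of \cite{FCJ,CL}, and Section~\ref{sec:con} concludes.

\section{Notation and Preliminaries}\label{sec:pre}

\subsection{Notation}

Inequalities between vectors, strict or not, are componentwise. We write $\R^n_+$ for the nonnegative orthant, $\bone$ for the vector of ones and $\bm e_i$ for the $i$th unit vector. Weights $r_1,\dots,r_n>0$ and a degree $p\ge0$ are fixed throughout, and we put
\[
\delta_\lambda\bx=(\lambda^{r_1}x_1,\dots,\lambda^{r_n}x_n),\qquad
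|\bx|_r=\max_i|x_i|^{1/r_i},\qquad m_i=p+r_i .
\]
The homogeneous norm $|\cdot|_r$ is monotone on $\R^n_+$, and $|\delta_\lambda\bx|_r=\lambda|\bx|_r$. The Lebesgue measure of $E\subset\R$ is $|E|$. The relation $u_1(t)\asymp u_2(t)$ means that $u_1/u_2$ stays between two positive constants for large $t$, and $u_1\sim u_2$ means that $u_1/u_2\to1$. Constants in decay estimates may depend on the system, the delay and the solution.

\subsection{Preliminaries}

The following hypotheses, which are those of \cite{FCJ}, are in force throughout.

\begin{assumption}\label{as:field}
The vector fields $\ff,\bg:\R^n\to\R^n$ are continuous, are continuously differentiable away from the origin, and vanish at the origin. Moreover:
\begin{enumerate}
\item $\ff$ is cooperative, i.e., its Jacobian is Metzler (has nonnegative off-diagonal entries) on $\R^n_+\setminus\{\bnull\}$, and $\bg$ is non-decreasing on $\R^n_+$;
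\item $f_i(\delta_\lambda\bx)=\lambda^{m_i}f_i(\bx)$ and $g_i(\delta_\lambda\bx)=\lambda^{m_i}g_i(\bx)$ for all $\bx$, $i$ and $\lambda>0$.
\end{enumerate}
\end{assumption}

Cooperativity gives the Kamke condition \cite[Remark 3.1.1]{Smith}:
\begin{equation}\label{kamke}
\bx\ge\by\ge\bnull,\quad x_i=y_i\quad\Longrightarrow\quad f_i(\bx)\ge f_i(\by).
\end{equation}
In particular, $f_i(\bx)\ge0$ if $\bx\ge\bnull$ and $x_i=0$. By monotonicity and homogeneity, each $g_i$ either vanishes on $\R^n_+$ or is positive at every $\bx>\bnull$.

Our rates are expressed through a number of Collatz--Wielandt type; see \cite{AD} for the Perron--Frobenius theory of homogeneous cooperative fields.

\begin{definition}\label{def:gain}
For $\lambda>0$, let $\bF_\lambda(\bx)=\ff(\bx)+\bg(\delta_{1/\lambda}\bx)$, so that $F_{\lambda,i}=f_i+\lambda^{-m_i}g_i$. The gain of $(\ff,\bg)$ is
\[
\rho=\inf\{\lambda>0:\ \bF_\lambda(\bv)<\bnull\text{ for some }\bv>\bnull\}\in[0,\infty].
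\]
\end{definition}

\begin{proposition}\label{prop:gain}
Let $0<\lambda<\infty$.
\begin{itemize}
\item[(i)] There is $\bv>\bnull$ with $\bF_\lambda(\bv)<\bnull$ if and only if $\lambda>\rho$.
\item[(ii)] If $\lambda\le\rho$, there is $\bw\in\R^n_+\setminus\{\bnull\}$ with $\bF_\lambda(\bw)\ge\bnull$.
\end{itemize}
\end{proposition}

\begin{proof}
Part (i) holds because $\bF_\lambda(\bv)$ is continuous and non-increasing in $\lambda$. For (ii) we use an argument from small-gain theory \cite{DRW}. If no such $\bw$ exists, then $\min_iF_{\lambda,i}\le-\varepsilon<0$ on the unit simplex. The closed subsets $C_i=\{F_{\lambda,i}\le-\varepsilon\}$ therefore cover the simplex, and $x_i>0$ on $C_i$. Hence the face spanned by $\{\bm e_i:i\in I\}$ is covered by $\{C_i:i\in I\}$, for every $I$. By the Knaster--Kuratowski--Mazurkiewicz theorem, closed sets with this property have a common point. Such a point contradicts (i).
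\end{proof}

Thus the condition of \cite{FCJ}, that $\ff(\bv)+\bg(\bv)<\bnull$ for some $\bv>\bnull$, is equivalent to $\rho<1$.

\section{Continuous-Time Homogeneous Cooperative Systems}\label{sec:main}

\subsection{Problem Statement}

We study the system
\begin{equation}\label{sys}
\mathcal G:\quad
\begin{cases}
\dot\bx(t)=\ff(\bx(t))+\bg(\bx(\theta(t))),& t\ge0,\\
\bx(t)=\bphi(t),& t\in[-\tm,0],
\end{cases}
\qquad \theta(t)=t-\tau(t).
\end{equation}
The delay $\tau:\R_+\to\R_+$ is measurable, $\theta(t)\ge-\tm>-\infty$, and $\bphi$ is continuous and nonnegative. A solution is a nonnegative, maximally continued function that is locally absolutely continuous for $t\ge0$ and satisfies the equation almost everywhere. Solutions exist by the Carath\'eodory theorem, applied with $\bx$ replaced by its positive part on the right-hand side: the $i$th component of that right-hand side is nonnegative when $x_i\le0$. Bounded solutions exist for all time. We do not use uniqueness.

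We call $\mathcal G$ \emph{globally asymptotically stable} if the origin is Lyapunov stable for nonnegative initial data and every solution exists for all time and tends to $\bnull$. A solution is \emph{positive} if $\bphi>\bnull$ on $[-\tm,0]$. By \eqref{kamke},
\[
\dot x_i\ge f_i(x_i\bm e_i)=f_i(\bm e_i)\,x_i^{1+p/r_i}.
\]
Hence a positive solution satisfies $\bx(t)>\bnull$ as long as it exists, and, for some $c>0$,
\begin{equation}\label{free}
|\bx(t)|_r\ge c\,(1+t)^{-1/p}\qquad\text{if }p>0.
\end{equation}

A function is a \emph{subsolution} (\emph{supersolution}) on an interval if it satisfies the differential equation in \eqref{sys} almost everywhere there with $\le$ ($\ge$) in place of equality. We need a version of the usual comparison principle that allows discontinuous histories.

\begin{lemma}\label{lem:comp}
Let $0\le t_0<t_1$. Let $\by,\bz:[-\tm,t_1]\to\R^n_+$ be bounded Borel functions, absolutely continuous on $[t_0,t_1]$, with $\bz$ bounded away from the origin. Suppose that $\by$ is a subsolution and $\bz$ is a supersolution on $[t_0,t_1]$. If $\by\le\bz$ on $[-\tm,t_0]$, then $\by\le\bz$ on $[-\tm,t_1]$.
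\end{lemma}

\begin{proof}
Let $\bar\by=\max\{\by,\bz\}$ componentwise, and let $e(t)=\sup_{s\le t}\|\bar\by(s)-\bz(s)\|_\infty$. Both $\bar\by$ and $\bz$ take values in a compact convex subset of $\R^n_+\setminus\{\bnull\}$, on which $\ff$ and $\bg$ have a Lipschitz constant $L$. For almost every $t\in[t_0,t_1]$ with $y_i(t)>z_i(t)$, condition \eqref{kamke} and the monotonicity of $\bg$ give
\[
\dot y_i-\dot z_i\le f_i(\bar\by(t))-f_i(\bz(t))+g_i(\bar\by(\theta(t)))-g_i(\bz(\theta(t)))\le2Le(t).
\]
Therefore $e(t)\le2L\int_{t_0}^te(s)\,ds$, and $e=0$ by Gronwall's inequality.
\end{proof}

Our goals are to decide, for a given delay, whether $\mathcal G$ is globally asymptotically stable, and to find the rate at which its solutions decay.

\subsection{Asymptotic Stability of Homogeneous Cooperative Systems}

The condition $\theta(t)\to\infty$ says that old states eventually stop being used. The first theorem shows that they need only be used for a vanishing part of each unit time interval.

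\begin{theorem}\label{thm:stab}
Suppose that $\bg$ does not vanish identically on $\R^n_+$. For a given measurable delay, $\mathcal G$ is globally asymptotically stable if and only if both of the following hold.
\begin{itemize}
\item[(i)] There is $\bv>\bnull$ with $\ff(\bv)+\bg(\bv)<\bnull$; equivalently, $\rho<1$.
\item[(ii)] For every $T\ge0$,
\begin{equation}\label{fresh}
\lim_{t\to\infty}\bigl|\{s\in[t,t+1]:\ s-\tau(s)\le T\}\bigr|=0 .
\end{equation}
\end{itemize}
\end{theorem}

\begin{proof}
Write $E_T=\{s\ge0:\theta(s)\le T\}$.

\emph{Necessity.} If $\rho\ge1$, Proposition~\ref{prop:gain} with $\lambda=1$ gives a constant subsolution $\bw\ne\bnull$. By Lemma~\ref{lem:comp}, a solution with $\bphi\equiv\bw+\bone$ stays above $\bw$. So (i) is necessary.

Next, let $\bx$ be a positive solution that tends to $\bnull$, and choose $i$ with $g_i\not\equiv0$ on $\R^n_+$. Then $g_i(\bx(s))\ge c>0$ on $[-\tm,T]$. Since $g_i\ge0$,
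\[
c\,|E_T\cap[t,t+1]|\le x_i(t+1)-x_i(t)-\int_t^{t+1}f_i(\bx(s))\,ds\longrightarrow0 .
\]

\emph{Sufficiency.} Choose $\sigma\in(\rho,1)$ and $\bv>\bnull$ with $\bF_\sigma(\bv)<\bnull$. Let $V(\bx)=\max_i(x_i/v_i)^{1/r_i}$, which is a power of the Lyapunov function of \cite{FCJ}. Every constant $\delta_M\bv$ with $M>0$ is a supersolution. Hence $V(\bx(t))\le\max_sV(\bphi(s))$, which gives Lyapunov stability and global existence.

Suppose that $L=\limsup_{t\to\infty}V(\bx(t))>0$. Choose $c$ with $\sigma c<L<c$, and then $T\ge0$ with $V(\bx(t))\le c$ for $t\ge T$. Since $\bx$ and $\dot\bx$ are bounded, $U(t)=\max\{V(\bx(t)),\sigma c\}$ has a Lipschitz constant $C$ on $\R_+$.

Consider a time $t\notin E_T$ at which $U(t)>\sigma c$, both $U$ and $\bx$ are differentiable, and \eqref{sys} holds. Then $\bx(t)\le\delta_{U(t)}\bv$, with equality in some component $i$, and $\bx(\theta(t))\le\delta_c\bv\le\delta_{U(t)/\sigma}\bv$. The function $v_iU^{r_i}-x_i$ has a minimum at $t$, so
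\[
r_iv_iU^{r_i-1}\dot U=\dot x_i\le U^{m_i}F_{\sigma,i}(\bv).
\]
Thus $\dot U(t)\le-\varepsilon$, where $\varepsilon=(\sigma c)^{1+p}\min_j|F_{\sigma,j}(\bv)|/(r_jv_j)>0$.

Let $0<\varepsilon'<\varepsilon/2$. By \eqref{fresh}, there is $T'$ such that $(C+\varepsilon)|E_T\cap[t,t+1]|\le\varepsilon'$ for $t\ge T'$. If $s\ge T'$ and $U>\sigma c$ on $(s,t]$, then
\[
U(t)-U(s)\le-\varepsilon(t-s)+(C+\varepsilon)|E_T\cap[s,t]|\le-\frac{\varepsilon}{2}(t-s)+\varepsilon' .
\]
So $U$ takes the value $\sigma c$ at some time after $T'$, and from then on it never exceeds $\sigma c+\varepsilon'$. Letting $\varepsilon'\to0$ gives $L\le\sigma c$, a contradiction.
\end{proof}

Condition \eqref{fresh} holds whenever $\theta(t)\to\infty$, and in particular for $\tau=0$. Hence (i) is equivalent to global asymptotic stability without delay, and we recover \cite[Theorem 1]{FCJ}. The necessity argument for (ii) refines one in \cite{Appleby}, where $\limsup_{t\to\infty}\theta(t)=\infty$ is shown to be necessary for a scalar equation. The class of delays is larger than that of \cite{FCJ} even among continuous ones.

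\begin{example}
Let $\tau$ be continuous with $0\le\tau(t)\le t$. Suppose that $\tau$ vanishes outside the intervals $[k,k+2/k]$, $k=3,4,\dots$, and that $\tau(t)=t$ on the middle half of each of them. The system uses its initial state $\bx(0)$ on a set of times of infinite measure. Nevertheless \eqref{fresh} holds, so every system with $\rho<1$ is globally asymptotically stable.
\end{example}

\subsection{Decay Rates of Homogeneous Cooperative Systems}

For the rest of Section~\ref{sec:main} we make the following assumption. Its second part says that information arrives in the order in which it was sent. Other delays are discussed in Remark~\ref{rem:order}.

\begin{assumption}\label{as:fifo}
The gain satisfies $0<\rho<1$. The function $\theta(t)=t-\tau(t)$ is non-decreasing and tends to infinity.
\end{assumption}

The time after which states from before $s\ge0$ are no longer used is
\[
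H(s)=\inf\{t\ge0:\theta(t)\ge s\}.
\]
The function $H$ is finite and non-decreasing, $H(s)\ge s$, and
\begin{equation}\label{H}
\theta(t)<s\quad\text{for }0\le t<H(s),\qquad \theta(t)\ge s\quad\text{for }t>H(s).
\end{equation}
We write $H^k$ for its $k$th iterate. Define
\begin{equation}\label{clock}
T_0=0,\qquad T_{k+1}=H(T_k)+\rho^{-pk},\qquad K(t)=\max\{k:T_k\le t\}.
\end{equation}
The two terms of the recursion have separate meanings. Once the state has size $\rho^k$, the system must wait until its larger past values are no longer used. It then needs a time of order $\rho^{-pk}$ to contract by another factor $\rho$. The next theorem shows that this description gives the exact logarithmic rate.

\begin{theorem}\label{thm:log}
Let Assumption~\ref{as:fifo} hold, and suppose that either
\begin{itemize}
\item[(a)] $p>0$, or
\item[(b)] $p=0$, $\tau(t)\to\infty$ and $\sup_{t\ge0}\,(\theta(t+1)-\theta(t))<\infty$.
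\end{itemize}
Then every solution of $\mathcal G$ satisfies $|\bx(t)|_r=O(\sigma^{K(t)})$ for each $\sigma>\rho$, and every positive solution satisfies
\[
\lim_{t\to\infty}\frac{\ln|\bx(t)|_r}{K(t)}=\ln\rho .
\]
\end{theorem}

The proof rests on two lemmas. Call $\lambda\in(0,1)$ \emph{admissible} if there is $\bv>\bnull$ such that
\begin{equation}\label{adm}
\ff(\bv)<\bnull,\qquad \bF_\lambda(\bv)\le\bnull .
\end{equation}
By Proposition~\ref{prop:gain}, every $\lambda\in(\rho,1)$ is admissible. We will use the elementary inequalities
\begin{equation}\label{elem}
\min\{1,m\}(1-\zeta)\le1-\zeta^m\le\max\{1,m\}(1-\zeta),\qquad 0\le\zeta\le1,\quad m>0 .
\end{equation}

\begin{lemma}\label{lem:bar}
Let $\lambda$ and $\bv>\bnull$ satisfy \eqref{adm}, and let $\bw\in\R^n_+\setminus\{\bnull\}$ satisfy $\bF_\rho(\bw)\ge\bnull$. There are $a,b>0$ such that the following hold for every positive function $u$ and every $t\ge0$ at which $u$ is differentiable.
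\begin{itemize}
\item[(i)] The function $\delta_{u}\bv$ satisfies the supersolution inequality at $t$ if, for some $\zeta\in[0,1]$,
\[
\lambda u(\theta(t))\le\zeta u(t),\qquad \dot u(t)\ge-a(1-\zeta)u(t)^{1+p}.
\]
\item[(ii)] The function $\delta_{u}\bw$ satisfies the subsolution inequality at $t$ if, for some $\zeta\in[0,1]$,
\[
\rho u(\theta(t))\ge\zeta u(t),\qquad \dot u(t)\le-b(1-\zeta)u(t)^{1+p}.
\]
\end{itemize}
\end{lemma}

\begin{proof}
For $\bz=\delta_u\bv$, homogeneity gives
\[
\dot z_i-f_i(\bz)-g_i(\bz(\theta))
=u^{m_i}\left[r_iv_i\frac{\dot u}{u^{1+p}}-f_i(\bv)-\Bigl(\frac{u(\theta)}{u}\Bigr)^{m_i}g_i(\bv)\right].
\]
In case (i) we have $\lambda^{-m_i}g_i(\bv)\le|f_i(\bv)|$, so the bracket is at least
\[
-a(1-\zeta)r_iv_i+(1-\zeta^{m_i})|f_i(\bv)|.
\]
By \eqref{elem}, this is nonnegative for all $i$ and $\zeta$ if $a$ is small.

In case (ii) we have $\rho^{-m_i}g_i(\bw)\ge-f_i(\bw)$, so the bracket with $\bw$ in place of $\bv$ is at most
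\[
-b(1-\zeta)r_iw_i-(1-\zeta^{m_i})f_i(\bw).
\]
If $w_i=0$, this is nonpositive because $f_i(\bw)\ge0$. For the other indices it is nonpositive if $b$ is large, again by \eqref{elem}.
\end{proof}

Passing through a sequence of nested sets is the method of \cite{FCJ}, and a recursion for the entry times is used for upper bounds in \cite{LL}. Comparison from both sides is the method of \cite{AB,Appleby}. The next lemma combines the two.

\begin{lemma}\label{lem:stair}
Use the notation of Lemma~\ref{lem:bar}. Let $t_0\ge0$ and $t_{k+1}=H(t_k)+\ell_k$, where $\ell_k\ge0$ and $t_k\to\infty$.
\begin{itemize}
\item[(i)] Let $u_0>0$ and $u_{k+1}=\sigma_ku_k$, where $\lambda<\sigma_k<1$ and
\begin{equation}\label{wait}
a(\sigma_k-\lambda)\,u_{k+1}^p\,\ell_k\ge1 .
\end{equation}
If $\bphi\le\delta_{u_0}\bv$, then $\bx(t)\le\delta_{u_k}\bv$ for all $k$ and all $t\ge t_k$.
\item[(ii)] Let $\bx$ be a positive solution with $\bx\ge\delta_{u_0}\bw$ on $[-\tm,t_0]$, where $u_0>0$. Define
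\[
u_{k+1}=\rho e^{-b\ell_k}u_k\quad\text{if }p=0,\qquad
u_{k+1}^{-p}=(\rho u_k)^{-p}+pb\ell_k\quad\text{if }p>0 .
\]
Then $\bx(t)\ge\delta_{u_k}\bw$ for all $k$ and all $t\le t_k$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Let $u$ be the continuous non-increasing function that equals $u_0$ up to $H(t_0)$, equals $u_k$ on $[t_k,H(t_k)]$, and is affine on $[H(t_k),t_{k+1}]$. For $0<t<H(t_0)$, Lemma~\ref{lem:bar}(i) applies with $\zeta=1$. It does so also for $t_k<t<H(t_k)$ with $k\ge1$, because \eqref{H} gives $\lambda u(\theta(t))\le\lambda u_{k-1}\le u_k$.

For $H(t_k)<t<t_{k+1}$ we have $u(\theta(t))\le u_k$, and we take $\zeta=\lambda u_k/u(t)<1$. By \eqref{wait},
\[
a(1-\zeta)u^{1+p}=au^p(u-\lambda u_k)\ge a\,u_{k+1}^p(\sigma_k-\lambda)u_k\ge\frac{u_k}{\ell_k}\ge-\dot u .
\]
So $\delta_u\bv$ is a supersolution, and Lemma~\ref{lem:comp} applies.

(ii) Suppose that the claim holds for $k$. Put $u=u_k$ on $[-\tm,t_k)$ and $u=\rho u_k$ on $[t_k,H(t_k)]$, and continue $u$ on $[H(t_k),t_{k+1}]$ by $\dot u=-bu^{1+p}$. Then $u$ is non-increasing and $u(t_{k+1})=u_{k+1}$. For $t_k<t<H(t_k)$, \eqref{H} gives $\theta(t)<t_k$, so Lemma~\ref{lem:bar}(ii) applies with $\zeta=1$. After $H(t_k)$ it applies with $\zeta=0$. Lemma~\ref{lem:comp} on $[t_k,t_{k+1}]$ proves the claim for $k+1$.
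\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:log}]
Fix $\rho<\lambda<\sigma<1$. We apply Lemma~\ref{lem:stair} with $t_0=0$, taking $u_k=M\sigma^k$ in part (i).

(a) Let $\ell_k=\rho^{-pk}$, so that $t_k=T_k$. Since $u_{k+1}^p\ell_k\ge(M\sigma)^p$, the hypotheses of part (i) hold for large $M$. The sequence in part (ii) is $u_k=\rho^k(u_0^{-p}+kpb\rho^p)^{-1/p}$. As $T_{K(t)}\le t<T_{K(t)+1}$, we obtain
\[
c\,\rho^{K(t)}(1+K(t))^{-1/p}\le|\bx(t)|_r\le C\sigma^{K(t)},
\]
where only the lower bound needs a positive solution. Since $K(t)\to\infty$ and $\sigma$ can be arbitrarily close to $\rho$, the assertions follow.

(b) For $\ell>0$, let $\Phi_\ell(s)=H(s)+\ell$ and $K_\ell(t)=\max\{k:\Phi_\ell^k(0)\le t\}$. Thus $K=K_1$. Lemma~\ref{lem:stair} gives $|\bx(t)|_r\le C\sigma^{K_\ell(t)}$ for large $\ell$. For positive solutions it also gives $|\bx(t)|_r\ge c(\rho e^{-b\ell})^{K_\ell(t)}$ for every $\ell>0$, however small. It therefore suffices to show that $K_\ell\sim K_{\ell'}$ for all $\ell,\ell'>0$.

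Choose $L\ge1$ with $\theta(t+1)\le\theta(t)+L$ for all $t\ge0$. If $0\le t<H(s)+1$, then $\theta(t)<s+L$. Indeed, this is clear for $t<1$, and otherwise $\theta(t-1)<s$. Hence $H(s)+1\le H(s+L)$, and so
\[
H(s)+c\le H(s+L\lceil c\rceil),\qquad s,c\ge0 .
\]
By induction on $m$, there are constants $c_m$ such that $\Phi_\ell^m(s)\le H^m(s+c_m)$ for all $s\ge0$.

Since $\tau(t)\to\infty$, we have $\theta(s+c_m)<s$, and hence $s+c_m\le H(s)$, for all large $s$. For such $s$,
\[
\Phi_\ell^m(s)\le H^{m+1}(s)\le\Phi_{\ell'}^{m+1}(s).
\]
Choose $k_0$ so that this holds for $s\ge\Phi_\ell^{k_0}(0)$, and $k_1$ so that $\Phi_\ell^{k_0}(0)\le\Phi_{\ell'}^{k_1}(0)$. By monotonicity,
\[
\Phi_\ell^{k_0+jm}(0)\le\Phi_{\ell'}^{k_1+j(m+1)}(0),\qquad j\ge0 .
\]
Thus $\liminf K_\ell/K_{\ell'}\ge m/(m+1)$. Let $m\to\infty$, and then exchange $\ell$ and $\ell'$.
\end{proof}

To determine the decay up to constant factors, we ask that the gain be attained.

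\begin{assumption}\label{as:att}
The gain $\rho$ is admissible: there is $\bv>\bnull$ with $\ff(\bv)<\bnull$ and $\bF_\rho(\bv)\le\bnull$.
\end{assumption}

\begin{remark}\label{rem:att}
Assumption~\ref{as:att} holds if no $g_i$ vanishes identically on $\R^n_+$ and the following irreducibility condition, of the type used in \cite{AD}, is satisfied. At every boundary point $\bx\ne\bnull$ of $\R^n_+$, there is $i$ with $x_i=0$ and $f_i(\bx)+g_i(\bx)>0$.

To see this, take $\lambda_j\downarrow\rho$ and $\bv_j>\bnull$ with $\bF_{\lambda_j}(\bv_j)<\bnull$, dilated so that $|\bv_j|_r=1$. A limit point $\bv\ne\bnull$ satisfies $\ff(\bv)+\bg(\bv)\le\bF_\rho(\bv)\le\bnull$, so it is not on the boundary. Then $\bg(\bv)>\bnull$, and hence $\ff(\bv)<\bnull$.
\end{remark}

The next result shows that, for $p>0$, the effect of the delay is to replace $t$ in the delay-free law $t^{-1/p}$ by a single function $\mu(t)$.

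\begin{theorem}\label{thm:mu}
Let $p>0$ and let Assumption~\ref{as:fifo} hold. The equation
\begin{equation}\label{mu}
\dot\mu(t)=1-\rho^p\,\frac{\mu(t)}{\mu(t-\tau(t))},\qquad \mu=1\ \text{ on }[-\tm,0],
\end{equation}
has a unique positive solution, which is defined for all $t$ and is non-decreasing. Every positive solution of $\mathcal G$ satisfies $|\bx(t)|_r\ge c\,\mu(t)^{-1/p}$ for some $c>0$. If Assumption~\ref{as:att} holds, every solution satisfies $|\bx(t)|_r\le C\mu(t)^{-1/p}$, so positive solutions satisfy
\[
|\bx(t)|_r\asymp\mu(t)^{-1/p}.
\]
\end{theorem}

\begin{proof}
First replace the right-hand side of \eqref{mu} by its positive part. The Picard iterates starting from $\mu\equiv1$ are non-decreasing and take values in $[1,1+T]$ on $[-\tm,T]$. On this range the right-hand side is Lipschitz in $(\mu(t),\mu(\theta(t)))$. So the iterates converge locally uniformly to a non-decreasing solution $\mu\ge1$ of the modified equation.

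We claim that $\rho^p\mu(t)\le\mu(\theta(t))$ for all $t\ge0$. Suppose that this fails at $t_1$. Since $\rho^p\mu(0)<1\le\mu(\theta(t_1))$, there is a last $t_0\in(0,t_1)$ with $\rho^p\mu(t_0)=\mu(\theta(t_1))$. For $t\in(t_0,t_1]$, the monotonicity of $\theta$ gives
\[
\rho^p\mu(t)>\mu(\theta(t_1))\ge\mu(\theta(t)).
\]
Hence $\mu$ is constant on $[t_0,t_1]$, a contradiction. So $\mu$ solves \eqref{mu}. Uniqueness follows from Gronwall's inequality.

Now put $u=M\mu^{-1/p}$ and $\zeta=\rho u(\theta(t))/u(t)$. By the claim, $0<\zeta\le1$. By \eqref{mu},
\[
-\frac{\dot u}{u^{1+p}}=\frac{\dot\mu}{pM^p}=\frac{1-\zeta^p}{pM^p}
\]
almost everywhere. By \eqref{elem} and Lemma~\ref{lem:bar}, $\delta_u\bw$ is a subsolution for all small $M$. Under Assumption~\ref{as:att} we may take $\lambda=\rho$ in that lemma, and then $\delta_u\bv$ is a supersolution for all large $M$. In each case $M$ can be chosen to order the initial data, and Lemma~\ref{lem:comp} completes the proof.
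\end{proof}

Under the hypotheses of Theorem~\ref{thm:mu}, including Assumption~\ref{as:att}, a positive function $\nu$ satisfies $|\bx(t)|_r=O(1/\nu(t))$ for all solutions \emph{if and only if} $\nu=O(\mu^{1/p})$. This is an exact counterpart of the sufficient test in \cite[Theorem 2]{FCJ}.

When the delay grows quickly enough, the term $\rho^{-pk}$ in \eqref{clock} can be dropped. The following result covers every degree. For $p=0$ it is a nonlinear analogue of the estimates through functional equations in \cite{KM,Cermak}.

\begin{theorem}\label{thm:fast}
Let $p\ge0$ and let Assumptions~\ref{as:fifo} and \ref{as:att} hold. Suppose that there are $q\in(0,\rho^p)$ and $t_*\ge0$ such that
\[
\theta(t')-\theta(t)\le q(t'-t),\qquad t'\ge t\ge t_* .
\]
For any sufficiently large $s_0$, let $N(t)=\max\{k:H^k(s_0)\le t\}$, $t\ge s_0$. Then every positive solution of $\mathcal G$ satisfies $|\bx(t)|_r\asymp\rho^{N(t)}$.
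\end{theorem}

\begin{proof}
Since $q<1$, we have $\tau(t)\to\infty$. Take $s_0>\max\{0,\theta(t_*)\}$ so large that $H(s)\ge s+1$ for $s\ge s_0$. The function $\theta$ is continuous on $[t_*,\infty)$, so $\theta(H(s))=s$ for $s\ge s_0$. Therefore
\begin{equation}\label{expand}
H(s')-H(s)\ge(s'-s)/q,\qquad s'\ge s\ge s_0 .
\end{equation}
Lemma~\ref{lem:stair}(ii) with $t_0=s_0$ and $\ell_k=0$ has $u_k=u_0\rho^k$, which gives the lower bound.

For the upper bound, choose $\gamma\in(q\rho^{-p},1)$. In Lemma~\ref{lem:stair}(i) take $t_0=s_0$, a large $u_0$, and
\[
\lambda=\rho,\qquad \sigma_k=\rho+(1-\rho)\gamma^{k+1},\qquad \ell_k=C(\gamma\rho^p)^{-k}.
\]
Since $\prod_k(\sigma_k/\rho)$ converges, $u_0\rho^k\le u_k\le C'\rho^k$. In particular, \eqref{wait} holds for large $C$. Because $q<\gamma\rho^p$, the sums $D_k=\sum_{j\ge k}q^{j+1-k}\ell_j$ are finite, and $D_k/q=\ell_k+D_{k+1}$. By \eqref{expand}, $t_{k+1}+D_{k+1}\le H(t_k+D_k)$. Induction gives
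\[
t_k+D_k\le H^k(s_0+D_0)\le H^{k+j_0}(s_0),\qquad j_0=\lceil D_0\rceil .
\]
Thus $t\ge t_{N(t)-j_0}$ for large $t$, and $|\bx(t)|_r=O(\rho^{N(t)})$.
\end{proof}

\begin{remark}\label{rem:order}
All comparison functions used in Theorems~\ref{thm:log}--\ref{thm:fast} are non-increasing in time. The supersolutions therefore remain supersolutions when the delay is decreased, and the subsolutions remain subsolutions when it is increased. Hence the upper bounds computed for $\tau$ hold for every measurable delay $\tilde\tau\le\tau$, and the lower bounds hold for every $\tilde\tau\ge\tau$. In particular, the theorems give the exact worst-case rate over all delays bounded by $\tau$. Every delay with $t-\tilde\tau(t)\to\infty$ is bounded by one that satisfies Assumption~\ref{as:fifo}, namely $\tau(t)=t-\inf_{s\ge t}(s-\tilde\tau(s))$.
\end{remark}

\subsection{A Special Case: Proportional Delays}

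Let $\tau(t)=\alpha t$ with $0<\alpha<1$, and put
\[
q=1-\alpha,\qquad d=\ln(1/q),\qquad \beta=\frac{\ln\rho}{\ln q}.
\]

\begin{corollary}\label{cor:prop}
Let $0<\rho<1$. Every positive solution satisfies $|\bx(t)|_r=t^{-\min\{\beta,1/p\}+o(1)}$, where $1/0=\infty$. More precisely:
\begin{itemize}
\item[(i)] if $\alpha<1-\rho^p$, then $|\bx(t)|_r\asymp t^{-1/p}$;
\item[(ii)] if $\alpha=1-\rho^p$ and Assumption~\ref{as:att} holds, then $|\bx(t)|_r\asymp(\ln t/t)^{1/p}$;
\item[(iii)] if $\alpha>1-\rho^p$ and Assumption~\ref{as:att} holds, then $|\bx(t)|_r\asymp t^{-\beta}$.
\end{itemize}
Only case (iii) can occur when $p=0$.
\end{corollary}

\begin{proof}
Here $H(s)=s/q$, so $T_k=\sum_{j<k}q^{-(k-1-j)}\rho^{-pj}$ and $K(t)\sim\ln t/\max\{d,p\ln(1/\rho)\}$. Theorem~\ref{thm:log} gives the first assertion. Since $N(t)=d^{-1}\ln t+O(1)$, Theorem~\ref{thm:fast} gives (iii).

In case (i), the lower bound is \eqref{free}. Choose $\lambda\in(\rho,q^{1/p})$ and let $u=M\max\{t,1\}^{-1/p}$. For $t>1/q$ and large $M$, Lemma~\ref{lem:bar}(i) applies with $\zeta=\lambda q^{-1/p}<1$. Comparison from time $1/q$ gives the upper bound.

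In case (ii), let $u=M(\ln t/t)^{1/p}$ for $t\ge e$, and $u=u(e)$ before that. For $t>e/q$, put $\zeta=\rho u(qt)/u(t)$. Then
\[
1-\zeta^p=\frac{d}{\ln t},\qquad -\frac{\dot u}{u^{1+p}}=\frac{\ln t-1}{pM^p(\ln t)^2}.
\]
The ratio of the second expression to the first lies between two positive multiples of $M^{-p}$. By \eqref{elem} and Lemma~\ref{lem:bar}, $\delta_u\bw$ is a subsolution for small $M$ and $\delta_u\bv$ is a supersolution for large $M$. Comparison from time $e/q$ gives both bounds. Assumption~\ref{as:att} is used only for the upper one.
\end{proof}

Optimizing \cite[Corollary 2]{FCJ} over $\bv$ gives upper bounds with every exponent smaller than $\min\{\beta,1/p\}$. Corollary~\ref{cor:prop} shows that no larger exponent is possible and, under its hypotheses, decides whether the endpoint is reached. At the threshold we can also identify the leading term. Let $R=\operatorname{diag}(r_1,\dots,r_n)$ and $\tilde\bg(\bx)=\bg(\delta_{1/\rho}\bx)$.

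\begin{theorem}\label{thm:crit}
Let $p>0$, $0<\rho<1$ and $\tau(t)=(1-\rho^p)t$. Suppose that $\bF_\rho(\bv)=\bnull$ for some $\bv>\bnull$, and that the Jacobian $J$ of $\bF_\rho$ at $\bv$ is irreducible (or $n=1$). Then there is $\bm\eta>\bnull$ with $\bm\eta^\top J=\bnull$, and every positive solution satisfies
\[
x_i(t)\sim v_i\Bigl(c_*\frac{\ln t}{t}\Bigr)^{r_i/p},\quad i=1,\dots,n,\qquad
c_*=\frac{\bm\eta^\top R\bv}{d\,\bm\eta^\top(R+pI)\tilde\bg(\bv)} .
\]
\end{theorem}

\begin{proof}
Differentiating $\bF_\rho(\delta_\lambda\bv)=\bnull$ at $\lambda=1$ gives $JR\bv=\bnull$. The matrix $J$ is irreducible and Metzler, and $R\bv>\bnull$. By the Perron--Frobenius theorem, zero is a simple eigenvalue of $J$, with a left eigenvector $\bm\eta>\bnull$. The range of $J$ is thus the orthogonal complement of $\bm\eta$. Also $\tilde\bg(\bv)\ne\bnull$, since $\bg\equiv\bnull$ on $\R^n_+$ would force $\rho\in\{0,\infty\}$. So $0<c_*<\infty$.

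The function $\by(s)=\delta_{e^{s/p}}\bx(e^s)$ solves the autonomous equation
\begin{equation}\label{resc}
\by'(s)=\tfrac1pR\by(s)+\ff(\by(s))+\tilde\bg(\by(s-d)).
\end{equation}
Lemma~\ref{lem:comp} applies to \eqref{resc}, because its proof does not use homogeneity. The lower bound in the proof of Corollary~\ref{cor:prop}(ii), with $\bw=\bv$, shows that $y_i(s)\to\infty$ for every $i$.

For $c>0$ and $\bm\xi\in\R^n$, let $\bz(s)=\delta_{(cs)^{1/p}}(\bv+\bm\xi/s)$, which is positive for large $s$. By homogeneity,
\begin{align*}
f_i(\bz(s))&=(cs)^{m_i/p}f_i(\bv+\bm\xi/s),\\
\tilde g_i(\bz(s-d))&=(cs)^{m_i/p}(1-d/s)^{m_i/p}\,\tilde g_i(\bv+\bm\xi/(s-d)).
\end{align*}
Expanding to first order in $1/s$ and using $\ff(\bv)+\tilde\bg(\bv)=\bnull$, we find
\[
\bz'-\tfrac1pR\bz-\ff(\bz)-\tilde\bg(\bz(s-d))=\delta_{(cs)^{1/p}}\bigl(\bm h_c-cJ\bm\xi+o(1)\bigr),
\]
where $\bm h_c=\bigl(cd(R+pI)\tilde\bg(\bv)-R\bv\bigr)/p$. The number $\kappa=\bm\eta^\top\bm h_c/\bm\eta^\top\bone$ has the sign of $c-c_*$, and we can choose $\bm\xi$ so that $\bm h_c-cJ\bm\xi=\kappa\bone$. Thus there is $s_1$ such that $\bz>\bnull$ on $[s_1-d,\infty)$ and, on $[s_1,\infty)$, $\bz$ is a supersolution if $c>c_*$ and a subsolution if $c<c_*$.

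All components of $\by$ and $\bz$ tend to infinity. If $c>c_*$, choose $S\ge0$ with $\by(s)\le\bz(s+S)$ on $[s_1-d,s_1]$. If $c<c_*$, choose $S\ge0$ with $\bz(s)\le\by(s+S)$ there. By comparison, these inequalities persist for $s\ge s_1$. Letting $c\to c_*$ from either side gives $y_i(s)\sim v_i(c_*s)^{r_i/p}$, as claimed.
\end{proof}

\begin{remark}
For $\dot x=-a_0x^{1+p}+b_0x(qt)^{1+p}$ with $p>0$ and $a_0>b_0>0$, the gain is $\rho=(b_0/a_0)^{1/(1+p)}$. At the threshold $b_0=a_0q^{(1+p)/p}$, Theorem~\ref{thm:crit} gives
\[
x(t)\sim\left(\frac{\ln t}{a_0(1+p)\ln(1/q)\,t}\right)^{1/p}.
\]
For pure powers and exactly proportional delays, this settles the case between the two regimes found in \cite{Appleby}.
\end{remark}

\subsection{A Special Case: Positive Linear Systems}

Let $\ff(\bx)=A\bx$ and $\bg(\bx)=B\bx$, where $A$ is Metzler, $B$ is nonnegative and $A+B$ is Hurwitz. Here $p=0$ and $r_i=1$. By the theory of regular splittings \cite{BP}, $(A+\lambda^{-1}B)\bv<\bnull$ has a solution $\bv>\bnull$ exactly when the spectral radius of $-A^{-1}B$ is less than $\lambda$. So the gain is this spectral radius, and Theorem~\ref{thm:log} takes the following form.

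\begin{corollary}
Suppose that the spectral radius $\rho$ of $-A^{-1}B$ is positive. Let $\theta$ be non-decreasing and unbounded, with $\sup_t(\theta(t+1)-\theta(t))<\infty$, and let $\tau(t)\to\infty$. Then every positive solution of $\dot\bx=A\bx+B\bx(t-\tau(t))$ satisfies $\ln\|\bx(t)\|_\infty\sim K(t)\ln\rho$.
\end{corollary}

For example, let $\tau(t)=\min\{t,t^\gamma\}$ with $0<\gamma<1$. Then $T_{k+1}-T_k\sim T_k^\gamma$, so $T_{k+1}^{1-\gamma}-T_k^{1-\gamma}\to1-\gamma$, and
\[
\ln\|\bx(t)\|_\infty\sim\frac{\ln\rho}{1-\gamma}\,t^{1-\gamma}.
\]
Scalar results of this kind appear in \cite{AB}. If $A+B$ is irreducible and $B$ has no zero row, Remark~\ref{rem:att} shows that Assumption~\ref{as:att} holds as well.

\section{An Illustrative Example}\label{sec:ex}

Consider the system used in \cite{FCJ,CL}:
\[
\ff(\bx)=\begin{bmatrix}-5x_1^3+2x_1x_2\\ x_1^2x_2-4x_2^2\end{bmatrix},\qquad
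\bg(\bx)=\begin{bmatrix}x_1x_2\\ 2x_1^4\end{bmatrix},\qquad (r_1,r_2)=(1,2),\quad p=2 .
\]
By homogeneity it suffices to consider $\bv=(1,y)$ with $y>0$. The inequality $\bF_\lambda(\bv)<\bnull$ then reads $y<5\lambda^3/(1+2\lambda^3)$ and $\lambda^4y(4y-1)>2$. Hence the gain is determined by
\[
y=\frac{5\rho^3}{1+2\rho^3},\qquad \rho^4y(4y-1)=2,
\]
which gives $\rho\approx0.7946$ and $y\approx1.252$. At this vector, $\bF_\rho(\bv)=\bnull$ and $\bg(\bv)>\bnull$, so Assumption~\ref{as:att} holds. The threshold is $\alpha_*=1-\rho^2\approx0.369$.

Corollary~\ref{cor:prop} and Theorem~\ref{thm:fast} give the following rates for positive solutions. In the last two rows, the delay is zero before the indicated time.
\[
\renewcommand{\arraystretch}{1.35}
\begin{array}{l|l}
\tau(t) & |\bx(t)|_r=\max\{x_1(t),\sqrt{x_2(t)}\}\\ \hline
\alpha t,\quad 0<\alpha<\alpha_* & \asymp t^{-1/2}\\
\alpha_* t & \asymp(\ln t/t)^{1/2}\\
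\alpha t,\quad \alpha_*<\alpha<1 & \asymp t^{-\ln\rho/\ln(1-\alpha)}\\
t-t/\ln t,\quad t\ge e & =\rho^{(1+o(1))\ln t/\ln\ln t}\\
t-t^\gamma,\quad t\ge1,\ 0<\gamma<1 & \asymp(\ln t)^{-\ln\rho/\ln\gamma}
\end{array}
\]
For the fourth row, $L_k=\ln H^k(s_0)$ satisfies $L_{k+1}-L_k=\ln L_{k+1}$, so $N(t)\sim\ln t/\ln\ln t$. The bound given in \cite{CL} for this system and this delay is $O(1/\ln t)$. For the fifth row, $H^k(s_0)=s_0^{\gamma^{-k}}$, so $N(t)=\ln\ln t/\ln(1/\gamma)+O(1)$.

Both off-diagonal entries of $J$ are positive, so Theorem~\ref{thm:crit} applies at $\alpha=\alpha_*$. We find $\bm\eta\approx(2.258,1)$ and $c_*\approx0.280$. Thus
\[
x_1(t)\sim\Bigl(c_*\frac{\ln t}{t}\Bigr)^{1/2},\qquad x_2(t)\sim y\,c_*\frac{\ln t}{t}
\]
for all positive initial data.

\section{Conclusions}\label{sec:con}

We have identified the measurable delays under which a homogeneous cooperative system with a nonzero delayed term is globally asymptotically stable. For a gain $\rho\in(0,1)$ and a non-decreasing, unbounded delayed argument, we have found the logarithmic decay rate of positive solutions, with two further conditions on the delay in degree zero. This rate involves the vector fields only through $p$ and $\rho$. For positive degree and attained gain, the same two numbers and the delay determine the decay up to constant factors. We have not determined exact rates for systems with $\rho=0$. For an individual delay whose delayed argument is not monotone, we obtain only the bounds of Remark~\ref{rem:order}.

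\end{document}
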